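# ALMOST EVERYWHERE CONVERGENCE OF A FIRST-DERIVATIVE METHOD WITH A CHAOTIC PARAMETER FOR GENERIC POLYNOMIALS OF DEGREE AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition technique yields the locally convergent method $x_{n+1}=x_n-F(x_n)/(F'(x_n)-\alpha F(x_n))$. We let its parameter evolve by the rule $\alpha\mapsto((\alpha+\omega)/(\alpha+\bar\omega))^3$, where $\omega=e^{2\pi i/3}$. Suppose that the complex polynomial $F$ has at least four simple zeros at which $F''+2\bar\omega F'\neq0$, a condition that holds generically in every degree $d\ge4$. We prove that, for every starting point and almost every initial parameter, the iterates converge to a zero of $F$. The R-order is at least two when that zero is simple. The iteration is deterministic, complex rational and independent of the degree. By McMullen's theorem, no rational one-point method without memory can be both locally and almost everywhere convergent in these degrees.

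2020 Mathematics Subject Classification: 65H04; 37F10; 37N30.
Keywords: Newton-type method; global convergence; method with memory; Lattès map; normal family.

## 1 Introduction

The subject of this paper is the computation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a complex polynomial of degree $d$ and no approximation to $x^*$ is known in advance.

Argyros and George [2] studied methods obtained from the decomposition technique. They consist of one, two or three steps of

$$x_{n+1}=x_n-\frac{F(x_n)}{F'(x_n)+F(x_n)H(x_n)},\qquad H=\frac{G'}{G}, \tag{1.2}$$

where $G$ is an auxiliary function. The main choice, $G(x)=e^{-\alpha x}$, gives the following method with $\alpha_n\equiv\alpha$ (see also [15]):

$$x_{n+1}=x_n-\frac{F(x_n)}{F'(x_n)-\alpha_nF(x_n)}. \tag{1.3}$$

The question in [2] is how near to $x^*$ one has to start, and it is answered for real equations with a radius of convergence. We ask whether the free parameter can remove the need for a good starting point altogether.

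A constant parameter cannot. If $\alpha\ne0$, a step of (1.3) is $x\mapsto x+1/\alpha+O(1/x)$ for large $x$, so a half-plane of starting points escapes to infinity (compare [5]). If $\alpha=0$, we have Newton's method. As a motivating example, take the classical polynomial

$$F(x)=x^4-6x^2-11.$$

Newton's method exchanges $1$ and $-1$. Since $F''(\pm1)=0$, this cycle attracts an open set of starting points.

The obstruction is general. McMullen [8] proved that for $d\ge4$ no iteration $x\mapsto T_F(x)$, rational in $x$ and in the coefficients of $F$, converges to a zero for an open dense set of pairs $(F,x)$. So every such method that is locally convergent fails on an open set.

There are several known ways around this theorem. Shub and Smale [12] use complex conjugation, and Kalantari [7] uses descent of the modulus. Hubbard, Schleicher and Sutherland [6] run Newton's method from many starting points. The result closest to ours is due to Sumi [13]. He shows that Newton's method with suitable independent random step lengths converges almost surely, with a geometric error bound, from every noncritical starting point.

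None of these gives a deterministic complex rational formula that converges almost everywhere. Reinke, Schleicher and Stoll [11] asked whether an analogue of McMullen's theorem holds in several variables, and showed that the Weierstrass method has attracting cycles. The Ehrlich–Aberth method is not generally convergent either [4].

We keep method (1.3) and update its parameter by

$$\alpha_{n+1}=\varphi(\alpha_n),\qquad \varphi(\alpha)=\Big(\frac{\alpha+\omega}{\alpha+\bar\omega}\Big)^3,\qquad \omega=e^{2\pi i/3}. \tag{1.4}$$

This requires no further evaluation of $F$ or $F'$, no test, no conjugation and no knowledge of $d$. Call a zero $r$ of $F$ *regular* if

$$F'(r)\neq0\quad\text{and}\quad F''(r)+2\bar\omega F'(r)\ne0. \tag{1.5}$$

We prove that if $F$ has at least four regular zeros, then (1.3)–(1.4) converges to a zero for every $x_0$ and almost every $\alpha_0$. In each degree $d\geq 4$ the hypothesis holds outside a proper algebraic set of polynomials. The conclusion concerns Lebesgue measure: we do not claim that the set of convergent pairs $(x_0,\alpha_0)$ is open.

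The map $\varphi$ is a Lattès map [9], so (1.3)–(1.4) lifts to a skew product over an expanding map, with critical points in the fibres, as in [14]. The arguments for independent noise do not apply, because $x_n$ and all later parameters are functions of the single number $\alpha_0$. The proof has three parts.

1. We magnify the set of failures around a density point. The scales are selected by an argument of Pliss type [10], as with the hyperbolic times of [1].
2. A limit curve of failures can meet a regular zero only with multiplicity three. This gives a normal family and forces the curve towards infinity.
3. Near infinity, rare small values of $\alpha_n$ create an inward drift, which brings a fixed proportion of orbits to a zero.

Section 2 gives the convergence analysis, and Section 3 applies it to examples.

## 2 Global convergence analysis

We first introduce the functions and sets used in the proof. The letters $c,C$ denote positive constants that depend only on $F$, unless stated otherwise. We write $D(v,s)$ for an open disc, $|B|$ for the area of a set $B$, and $\sigma$ for the chordal metric of diameter $2$. The constant $\infty$ counts as a meromorphic function. The iteration is understood to stay at a zero of $F$ if it lands on one.

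**The parameter.** Let $\Lambda=\mathbb Z[\omega]$ and $\zeta=i/\sqrt3$. Multiplication by $\omega$ fixes exactly the points $0,\zeta,-\zeta$ of $\mathbb C/\Lambda$, and the Weierstrass function $\wp'$ is the quotient map of this rotation. Put

$$\Theta(u)=\frac{\wp'(u)-\wp'(\zeta)}{\wp'(u)+\wp'(\zeta)}.$$

At $0,\zeta,-\zeta$ this function takes the values $1,0,\infty$, each with multiplicity three. It has no other critical points, and $\Theta(-u)=1/\Theta(u)$. For one of the numbers $m=\pm i\sqrt3$,

$$\Theta(mu)=\varphi(\Theta(u)). \tag{2.1}$$

Indeed, $\Theta(mu)$ is invariant under the rotation, so it equals $\tilde\varphi(\Theta(u))$ for a rational map $\tilde\varphi$ of degree three. Since $m\zeta\in\Lambda$, this map is invariant under $\alpha\mapsto1-1/\alpha$, which is induced by translation by $\zeta$. Hence $\tilde\varphi$ is totally ramified at the fixed points $-\omega,-\bar\omega$ of that Möbius map. Its critical values lie in $\{0,1,\infty\}$, and $\tilde\varphi^{-1}(1)=\{0,1,\infty\}$. So $\tilde\varphi$ is $\varphi$ or $1/\varphi$, and changing the sign of $m$ exchanges these.

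Thus $\alpha_n=\Theta(m^nu)$ when $\alpha_0=\Theta(u)$. The map $u\mapsto mu$ preserves Haar measure on $\mathbb C/\Lambda$ and is ergodic. Set

$$I=\{\zeta,-\zeta\}+\Lambda,\qquad P=\bigcup_{k\ge0}m^{-k}I.$$

The set $P$ is countable, and $mI\subset\Lambda$. For $0<\gamma\le1$ define the closed sets

$$\Omega_\gamma=\{u:\operatorname{dist}(m^lu,I)\ge\gamma(l+1)^{-1}\text{ for all }l\ge0\},$$

$$A_\gamma=\{u:\operatorname{dist}(m^lu,I)\ge\gamma(l+1)^{-2}\text{ for all }l\ge0\}.$$

The complement of $\Omega_\gamma$ in $\mathbb C/\Lambda$ has measure at most $C\gamma^2$.

**The step.** Put $L=F'/F$ and

$$T(\alpha,x)=x-\frac1{L(x)-\alpha}.$$

If $L=F_1/F_0$ in lowest terms, then $T=(x(F_1-\alpha F_0)-F_0)/(F_1-\alpha F_0)$. As a function of $x$, it has degree $\deg F_0+1$ for every $\alpha\in\mathbb C\setminus\{0\}$. So $T$ is holomorphic from $(\mathbb C\setminus\{0\})\times\hat{\mathbb C}$ to $\hat{\mathbb C}$, and $T(\alpha,\infty)=\infty$.

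The homogeneous resultant of numerator and denominator is a monomial in $\alpha$. The spherical derivatives of $T$ therefore grow at most like a power of $|\alpha|+1/|\alpha|$. Hence there is $q\ge1$ such that

$$\sigma\big(T(\Theta(v'),x'),T(\Theta(v),x)\big)\le C\,\frac{|v'-v|+\sigma(x',x)}{\operatorname{dist}(v,I)^q} \tag{2.2}$$

whenever $v\notin I$ and $|v'-v|\le\frac12\operatorname{dist}(v,I)$.

For a meromorphic function $g$ on a domain in $\mathbb C$, define meromorphic functions

$$g_0=g,\qquad g_{k+1}(u)=T(\Theta(m^ku),g_k(u)). \tag{2.3}$$

For $u\notin P$, the sequence $g_k(u)$ is the orbit of (1.3)–(1.4) with $x_0=g(u)$ and $\alpha_0=\Theta(u)$.

**THEOREM 2.1.** *Let $F$ be a polynomial with at least four regular zeros, and let $x_0\in\mathbb C$. For almost every $\alpha_0\in\mathbb C$, the sequence $\{x_n\}$ generated by (1.3)–(1.4) is well defined and converges to a zero $x^*$ of $F$. If $x^*$ is simple, then for all large $n$*

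$$|x_{n+1}-x^*|\le K n^6|x_n-x^*|^2,\qquad |x_n-x^*|\le\vartheta^{2^n}, \tag{2.4}$$

*where $K>0$ and $0<\vartheta<1$ depend on $F,x_0,\alpha_0$. If $F(x_0)\ne0$, each regular zero is the limit for a set of $\alpha_0$ of positive measure.*

The proof needs four lemmas. The polynomial $F$ satisfies the hypothesis of the theorem throughout.

**LEMMA 2.2.** *The proportion of $D(v,s)$ lying outside $A_\gamma$ is at most $C\gamma^2/\min(1,s)^2$. For fixed $\gamma$, the proportion lying outside $A_{\gamma/2}$ tends to zero as $s\to0$, uniformly for $v\in\Omega_\gamma$.*

**Proof.** By counting points of $I$, the proportion of $u\in D(v,s)$ with $\operatorname{dist}(m^lu,I)<\epsilon\le1$ is at most

$$C\epsilon^2/\min(1,|m|^ls)^2. \tag{2.5}$$

Summing over $l$ gives the first claim.

Now let $v\in\Omega_\gamma$. If $|m|^ls\le\gamma/(2l+2)$, the $l$-th condition defining $A_{\gamma/2}$ holds on the whole disc. For every other $l$ it fails on a proportion at most $C(l+1)^{-2}$, by (2.5). The smallest such $l$ tends to infinity as $s\to0$. □

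**LEMMA 2.3.** *There is $c_0>0$ with the following property. If $u\in A_\gamma$, $F(r)=0$ and $|x_0-r|<c_0\gamma^3$, then the orbit with $\alpha_0=\Theta(u)$ converges to $r$. It satisfies (2.4) if $r$ is simple.*

**Proof.** Let $r$ have multiplicity $\mu$, and write $L(r+y)=\mu/y+b(y)$ with $b$ holomorphic at $0$. Then

$$T(\alpha,r+y)-r=y\,\frac{\mu-1+(b(y)-\alpha)y}{\mu+(b(y)-\alpha)y}. \tag{2.6}$$

If $(1+|\alpha|)|y|\le c$, this has modulus at most $\theta|y|$, where $\theta=1-1/(2d)$. For $u\in A_\gamma$ we have $1+|\alpha_l|\le C\gamma^{-3}(l+1)^6$. If $c_0$ is small, induction shows that $y_l=x_l-r$ satisfies $|y_l|\le\theta^l|y_0|$.

When $\mu=1$, (2.6) also gives $|y_{l+1}|\le K_l|y_l|^2$ with $K_l=C\gamma^{-3}(l+1)^6$. The numbers $z_l=64K_l|y_l|$ tend to zero and satisfy $z_{l+1}\le z_l^2$. This yields (2.4). □

For a meromorphic $g$, define the *captured set* $\mathcal C(g)$ to consist of those $u\notin P$ for which

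$$m^ku\in A_\gamma\quad\text{and}\quad|g_k(u)-r|<c_0\gamma^3$$

for some $k\ge0$, some rational $\gamma\in(0,1]$ and some zero $r$. Captured orbits converge by Lemma 2.3. They never pass through $\infty$, since $\infty$ is fixed.

For fixed $u\notin P$, capture is an open condition on $g(u)$. So if $g^{(j)}\to g$ pointwise in the metric $\sigma$ on a measurable set $B$, Fatou's lemma gives

$$|\mathcal C(g)\cap B|\le\liminf_j|\mathcal C(g^{(j)})\cap B|. \tag{2.7}$$

We shall also restart orbits. If $\lambda\in\Lambda$ and $\tilde g(z)=g_n(m^{-n}(z+\lambda))$, then $m^{-n}(\mathcal C(\tilde g)+\lambda)\subset\mathcal C(g)\cup P$.

**LEMMA 2.4.** *Let $g$ be meromorphic near $u_0$, and let $g(u_0)=r$ be a regular zero. Then $\mathcal C(g)$ has positive measure in every neighbourhood of $u_0$, except possibly when $\Theta(u_0)=\infty$ and $g-r$ vanishes at $u_0$ to order exactly three.*

**Proof.** Assume that we are not in the exceptional case. Let $\nu_k$ be the order of $g_k-r$ at $u_0$, and put $\alpha_k=\Theta(m^ku_0)$. Formula (2.6) with $\mu=1$ gives two rules.

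- If $\alpha_k$ is finite and $\nu_k\ge1$, then $\nu_{k+1}\ge2\nu_k$, with equality when $\alpha_k\ne b(0)$.
- If $\alpha_k=\infty$ and $\nu_k\in\{1,2\}$, then $\nu_{k+1}=\nu_k$, because the pole of $\Theta$ is triple.

Since $\varphi(\infty)=\varphi(1)=1$, the value $\alpha_k=\infty$ occurs at most once. If it occurs with $k\ge1$, then $\alpha_{k-1}=-\bar\omega$. By (1.5) this differs from $b(0)=F''(r)/(2F'(r))$, so $\nu_k=2\nu_{k-1}\neq3$. It follows in all cases that $\nu_k\ge4$ for some $k$.

For this $k$ we have $|g_k-r|=O(s^4)$ on $D(u_0,s)$. By Lemma 2.2, at least half of this disc satisfies $m^ku\in A_{cs}$, for a suitably small $c$. Those points, apart from the ones in $P$, are captured once $s$ is small. □

The next lemma controls orbits near infinity. Divide the parallelogram $\{a+b\omega:0\le a,b<1\}$ into $9\times9$ congruent cells, and let $Q$ be the middle one. Let $U$ be the concentric disc of radius $1/5$. Then $\overline Q\subset U$, and the concentric disc of radius $2/5$ misses $\Lambda$.

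**LEMMA 2.5.** *There are $R_0,c_1>0$ such that $|\mathcal C(g)\cap Q|\ge c_1$ for every meromorphic $g\not\equiv\infty$ on $U$ with $|g|\ge R_0$.*

**Proof.** Note that $m^4=9$. A *piece of order* $\tau\in4\mathbb N$ is a set $m^{-\tau}(Q+\lambda)$ with $\lambda\in\Lambda$, and its *disc* is $m^{-\tau}(U+\lambda)$. Any two pieces are nested or disjoint. Under Haar measure, the events $m^{4j}u\in Q+\Lambda$ are independent and have probability $1/81$.

Put $\delta_n(u)=\operatorname{dist}(m^nu,\zeta+\Lambda)$. For $n<\tau$, the image under $m^n$ of the doubled disc of a piece misses $I$, since $mI\subset\Lambda$. So $\delta_n$ varies by a factor at most $3$ on the disc of the piece.

We have

$$\frac{T(\alpha,x)}x=1-\frac1{xL(x)-\alpha x},\qquad xL(x)=d+O(1/x), \tag{2.8}$$

and $|\Theta(m^nu)|\ge c\,\delta_n(u)^3$. Whenever $\delta_n^3|g_n|$ is finite and large enough, it follows that

$$\Big|\log\frac{g_{n+1}}{g_n}\Big|\le\frac{C}{\delta_n^3|g_n|}. \tag{2.9}$$

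A *state* is a holomorphic function $g$ on $U$, together with a number $X\ne0$, such that $|g/X-1|\le|X|^{-1/20}$. Its *size* is $|X|$. Below, $M$ is always large.

*Step 1: producing states.* For $v\in\mathbb C$, let $\tau$ be the least multiple of $4$ with $|m|^\tau\ge M^2$ and $m^\tau v\in Q+\Lambda$. Call $v$ *$M$-quiet* if $\tau\le K_0\log M$ and $\delta_n(v)\ge M^{-1/4}$ for all $n<\tau$. For a sufficiently large absolute constant $K_0$, the points that are not $M$-quiet have Haar measure at most

$$CM^{-1/2}\log M. \tag{2.10}$$

Suppose that $v$ is $M$-quiet and that $f$ is holomorphic on $D(v,M^{-3/2})$, with

$$|f/f(v)-1|\le\tfrac12,\qquad M^{0.9}\le|f(v)|\le M^{1.1}. \tag{2.11}$$

Consider the piece of order $\tau$ containing $v$. On its disc, Schwarz's lemma gives $|f/f(v)-1|\le M^{-1/2}$. By (2.9),

$$f_\tau/f(v)=1+O(M^{-0.15}\log M)$$

there. Transplanted to $U$, the function $f_\tau$ is therefore a state with $X=f(v)$.

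*Step 2: the drift.* Let $(g,X)$ be a state of size $M$, and let $u$ be uniformly distributed in $Q$. Let $N$ be the least multiple of $4$ with $N\ge M^{1/5}$, and set

$$\varepsilon=M^{-1/20},\qquad p_M=NM^{-2/3}.$$

Modulo $\Lambda$, the point $m^nu$ is uniformly distributed for $n\ge4$, and has bounded density for $n<4$.

Call $n<N$ a *visit* if $\delta_n(u)<M^{-1/4}$. At a visit write $m^nu\equiv\zeta+t$ with $|t|=\delta_n(u)$. Let $\Theta(\zeta+t)=\kappa t^3(1+O(t))$, and put

$$w=\kappa Xt^3,\qquad W=\frac{w-d+1}{w-d}.$$

The visit is *resonant* if $w$ lies within $\sqrt\varepsilon$ of $d$ or $d-1$. Call $u$ *bad* in each of the following cases, and *good* otherwise:

- (i) there is a visit with $n<4$, or $m^Nu$ is not $M$-quiet;
- (ii) there are at least two visits;
- (iii) there is a resonant visit.

By (2.10), case (i) has probability $O(M^{-1/2}\log M)$.

For (ii), the disc $m^lD(\zeta,M^{-1/4})$ with $l\ge1$ is centred on $\Lambda$. It can contain a second visit only if its radius exceeds $1/4$. By (2.5), the expected number of pairs of visits is therefore $O(N^2/M)$.

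The substitution $t\mapsto w$ carries area to the measure

$$\tfrac13|\kappa X|^{-2/3}|w|^{-4/3}\,dA(w). \tag{2.12}$$

So (iii) has probability $O(\varepsilon p_M)$. Altogether,

$$\mathbb P(u\text{ is bad})\le Cp_MM^{-1/40}. \tag{2.13}$$

Let $u$ be good, and follow the orbit of any $u'$ with $|u'-u|\le|m|^{-N}M^{-3/2}$. Until a visit of $u$ occurs, (2.9) gives $g_n(u')=X(1+O(\varepsilon))$. At the visit, the denominator in (2.8) equals $d-w+O(\varepsilon(1+|w|))$. Since the visit is not resonant, the step multiplies $g_n(u')$ by

$$W\Big(1+O\Big(\frac{\sqrt\varepsilon}{1+|w|}\Big)\Big),\qquad\text{where } c\sqrt\varepsilon\le|W|\le C/\sqrt\varepsilon.$$

Afterwards $|g_n(u')|\ge cM^{39/40}$, and by (2.9) the remaining steps contribute a factor $1+O(\sqrt\varepsilon)$. Setting $W=1$ when there is no visit, we obtain

$$g_N(u')=XW(1+O(\sqrt\varepsilon)).$$

Step 1 now applies to $f(z)=g_N(m^{-N}z)$ at $v=m^Nu$. Thus each good $u$ lies in a piece of order $N+\tau\le2N$ which carries a new state $g'$, of size between $M^{0.9}$ and $M^{1.1}$. By the minimality of $\tau$, these pieces are equal or disjoint. Let $Y\subset Q$ be their union.

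On $Y$ put $\Delta=\log|g_{N+\tau}/g|$, so that $|\Delta|\le C\log M$. For good $u$,

$$\Delta=\log|W|+O\Big(\frac{\sqrt\varepsilon}{1+|w|}\Big)+O\Big(M^{-39/40}\sum_{n<2N,\ \delta_n\ge M^{-1/4}}\delta_n^{-3}\Big),$$

where the first two terms are absent if there is no visit. By (2.12), the second term has mean $O(\sqrt\varepsilon\,p_M)$. The third has mean $O(NM^{-39/40+1/4})=o(p_M)$.

To evaluate the first term, sum $\log|W|$ over all nonresonant visits with $4\le n<N$, whether or not $u$ is good. Each summand is $O(\log M)$, and the number of visits is at most one plus the number of pairs of visits. So this changes the mean by $o(p_M)$. By (2.12) and dominated convergence, the mean of the sum is $(cJ+o(1))p_M$, where

$$J=\int_{\mathbb C}\log\Big|\frac{w-d+1}{w-d}\Big|\,|w|^{-4/3}\,dA(w).$$

This integral converges absolutely, and Jensen's formula gives

$$J=2\pi\int_0^\infty\log\frac{\max(s,d-1)}{\max(s,d)}\,s^{-1/3}\,ds<0.$$

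By (2.13), the bad points of $Y$ contribute $o(p_M)$. Hence $\mathbb E[\Delta\mathbf 1_Y]\le-cp_M$.

Let $h$ and $h'$ be the means of $\log|g|$ and $\log|g'|$ over $Q$. The function $\log|g|-h$ is bounded by $C\varepsilon$ and has mean zero, so its integral over $Y$ is $o(p_M)$. We conclude that

$$\mathbb E[(h'-h)\mathbf 1_Y]\le-cp_M,\qquad \mathbb P(u\notin Y)\le Cp_MM^{-1/40}. \tag{2.14}$$

*Step 3: the descent.* Fix a large $R$ and start from a state of size at least $R$. Conditionally on its piece, the transplanted point is again uniform in $Q$, so Step 2 can be repeated. Stop with *failure* when $u\notin Y$, and with *success* when the size falls below $R$. All sizes that occur are at least $R^{0.9}$.

For $\nu>0$, attach to each state the number

$$V=\nu h+R^{-1/100}-e^{-h/50}\ \ge\ \nu h\ >0.$$

On failure, add $1$ to the last value of $V$. Keep $V$ constant after stopping. Since $V$ is increasing and concave in $h$, (2.14) bounds its expected change in one round by

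$$-cp_M(\nu+M^{-1/50})+Cp_MM^{-1/40}\le-c\nu p_M,$$

provided that $R$ is large, independently of $\nu$.

So $V$ is a nonnegative supermartingale. Almost surely it is bounded and the sum of the numbers $p_M$ over all rounds is finite. If $V$ is bounded then so are the sizes, and $p_M$ stays away from zero. Hence the process stops almost surely. The probability of failure is at most the initial value of $V$. Letting $\nu\to0$, it is at most $R^{-1/100}\le\frac12$.

*Step 4: capture after the descent.* Let $g$ be a state with size in $[R^{0.9},R]$. Choose an interior point $u^\circ$ of $Q$ with $m^4u^\circ\equiv\zeta$. Then $m^nu^\circ\notin I$ for $n<4$, and $m^5u^\circ\in\Lambda$. On a small fixed disc $B\subset Q$ about $u^\circ$, we therefore have $g_4=g+O(1)$ and $\Theta(m^5u)\ne\infty$.

Let $r$ be a regular zero. The equation

$$\Theta(m^4u)=L(g_4(u))-\frac1{g_4(u)-r}$$

has right side $O(R^{-0.9})$, while its left side vanishes at $u^\circ$. For large $R$, Rouché's theorem gives a solution in $B$. At this point $g_5=r$, so $|\mathcal C(g)\cap Q|>0$ by Lemma 2.4.

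The states with size in $[R^{0.9},R]$ form a compact family under locally uniform convergence. By (2.7), $|\mathcal C(g)\cap Q|$ has a positive lower bound on this family. By Step 3, it also has one on the family of all states of size at least $R$.

*Step 5: the general function.* Let $g$ be as in the lemma, with $R_0\ge R$ large. The function $1/g$ is holomorphic and bounded by $1$, so its derivative is bounded near $\overline Q$ by an absolute constant.

If $v\in Q$ and $g(v)\ne\infty$, let $M$ be the power of $2$ with $M\le|g(v)|<2M$. Then $f=g$ satisfies (2.11). Summing (2.10) over the powers of $2$ above $R_0/2$, we see that at least half of $Q$ is $M$-quiet for all such $M$.

By Step 1, at least half of $Q$ is covered by pieces carrying states of size at least $R$. The maximal ones among these pieces are disjoint, and Step 4 applies to each of them. □

**Proof of Theorem 2.1.** We may assume that $F(x_0)\ne0$. Apply (2.3) to the constant function $x_0$. Write $x_n(u)$ for the resulting functions and $\mathcal C$ for the captured set.

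Let $r$ be a regular zero. Then $x_1(u)=r$ when $\Theta(u)=L(x_0)-1/(x_0-r)$. If $\Theta(mu)=\infty$ at such a point, then $\Theta(u)=-\bar\omega$ is not a critical value of $\Theta$, and the zero of $x_1-r$ is simple. So Lemma 2.4 applies after one step, and its proof gives a set of positive measure on which $x_n\to r$. This proves the last assertion of the theorem. It also shows that no $x_n$ is identically $\infty$.

By Lemma 2.3, it remains to prove that $\mathbb C\setminus\mathcal C$ has measure zero. Suppose that it does not.

*Choice of scales.* For $u\notin P$, let $\rho_n$ be the largest $\rho\le|m|^{-n}$ such that

$$\sigma(x_k(u'),x_k(u))\le1\quad\text{for all }k\le n\text{ and all }u'\in D(u,\rho).$$

By Schwarz's lemma, $\sigma(x_n(u'),x_n(u))\le C|u'-u|/\rho_n$ on $D(u,\rho_n)$. Together with (2.2), this gives

$$0\le\log\frac{\rho_n}{\rho_{n+1}}\le\Phi(m^nu),\qquad\Phi(v)=C+q\log\frac1{\operatorname{dist}(v,I)}. \tag{2.15}$$

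The function $\Phi$ is positive and integrable on $\mathbb C/\Lambda$. Put $c_2=\frac12\log|m|$, and choose $\gamma$ so small that $\Phi\mathbf 1_{\mathbb C\setminus\Omega_\gamma}$ has mean less than $c_2$. Now fix a density point $u\notin P$ of $\mathbb C\setminus\mathcal C$ at which the conclusion of Birkhoff's ergodic theorem holds for this function.

Let $s_n=\log(1/\rho_n)-c_2n$ and $s_n^*=\min_{k\ge n}s_k$. Then $s_n^*\ge c_2n$. Call $n$ a *record* if $s_n^*=s_n$, that is, if

$$\rho_{n+k}\le e^{-c_2k}\rho_n\quad\text{for all }k\ge0. \tag{2.16}$$

The increment $s_{n+1}^*-s_n^*$ vanishes unless $n$ is a record, and at a record it is at most $\Phi(m^nu)$. So the sum of $\Phi(m^nu)$ over the records $n<N$ is at least $c_2N-s_0^*$. By the choice of $\gamma$ and $u$, infinitely many records $n_j$ satisfy $m^{n_j}u\in\Omega_\gamma$.

Choose $\lambda_j\in\Lambda$ so that the points $v_j=m^{n_j}u-\lambda_j$ are bounded, and put

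$$a_j=m^{n_j}\rho_{n_j},\qquad\psi_{j,k}(t)=x_{n_j+k}(u+\rho_{n_j}t),\quad|t|<1.$$

We have $|a_j|\le1$, and the functions $\psi_{j,0}$ form a normal family by the definition of $\rho_{n_j}$. After passing to a subsequence, $v_j\to v\in\Omega_\gamma$, $a_j\to a$, and $\psi_{j,0}$ converges locally uniformly. Since $u$ is a density point,

$$|\{t:|t|<1,\ u+\rho_{n_j}t\in\mathcal C\}|\to0. \tag{2.17}$$

*Case 1: $a=0$.* The orbit of $v$ misses $I$. So for each $k$, the functions $\psi_{j,k}$ converge locally uniformly to a meromorphic function $\psi_k$.

The point $m^kv_j$ belongs to $\Omega_{\gamma/(k+1)}$. By Lemma 2.2, the proportion of $t$ with $m^k(v_j+a_jt)\in A_{\gamma/(2k+2)}$ tends to one. If $\psi_k$ took a zero of $F$ as a value, most of a fixed small disc would be captured for large $j$, contrary to (2.17).

Thus every $\psi_k$ omits the zeros of $F$, and $\{\psi_k\}$ is normal by Montel's theorem. There is $s\in(0,1)$ with $\sigma(\psi_k(t),\psi_k(0))\le\frac12$ for $|t|\le s$ and all $k$. Since $a_j\to0$, it follows for each fixed $k$ that $\rho_{n_j+k}\ge s\rho_{n_j}$ when $j$ is large. This contradicts (2.16) once $e^{-c_2k}<s$.

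*Case 2: $a\ne0$.* The functions $f^{(j)}(z)=x_{n_j}(m^{-n_j}(z+\lambda_j))$ converge locally uniformly on $D=D(v,|a|)$ to a meromorphic function $f$. By (2.17),

$$|\mathcal C(f^{(j)})\cap B|\to0\quad\text{for every compact }B\subset D. \tag{2.18}$$

Hence $|\mathcal C(f)|=0$ by (2.7). Lemma 2.4, applied after $k$ steps, shows that $f_k$ takes a regular zero as a value only with multiplicity three.

We use the following classical criterion, which follows from Zalcman's lemma [16] and Nevanlinna's theorem on totally ramified values (see [3]). *Let $r_1,\dots,r_l$ be distinct, and let $e_1,\dots,e_l$ be positive integers with $\sum(1-1/e_i)>2$. The meromorphic functions on a domain whose $r_i$-points all have multiplicity at least $e_i$, for each $i$, form a normal family.* Since $4\cdot\frac23>2$, the family $\{f_k\}$ is normal on $D$.

We claim that $f_k\to\infty$ locally uniformly. Otherwise there are a subsequence and a point $z_0\in D$ such that $f_{k_i}\to\phi$ and $f_{k_i+1}\to\tilde\phi$ locally uniformly, with $\xi=\phi(z_0)$ finite. Choose $\lambda_i'\in\Lambda$ with $m^{-k_i}\lambda_i'\to z_0$. Then

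$$f_{k_i}(m^{-k_i}(z+\lambda_i'))\to\xi$$

locally uniformly for $z\in\mathbb C$. If $F(\xi)=0$, this gives $|\mathcal C(f)|>0$, which is false. If $F(\xi)\ne0$, passing to the limit in (2.3) gives $T(\Theta(z),\xi)=\tilde\phi(z_0)$ for all $z\notin I$. This is impossible, because $T(\cdot,\xi)$ is a Möbius transformation. The claim follows.

We can now choose $k$ and $\lambda\in\Lambda$ such that $B=m^{-k}(\overline U+\lambda)$ lies in $D$ and $|f_k|>2R_0$ on $B$. Since $\overline U$ misses $\Lambda$, the sets $m^lB$ with $l<k$ miss $I$. Therefore $f_k^{(j)}\to f_k$ uniformly on $B$ in the metric $\sigma$.

For large $j$ we thus have $|f_k^{(j)}|\ge R_0$ on $B$, and $f_k^{(j)}\not\equiv\infty$. Lemma 2.5 gives

$$|\mathcal C(f^{(j)})\cap B|\ge c_1|m|^{-2k},$$

which contradicts (2.18). Both cases are impossible, so $\mathcal C$ has full measure. □

**REMARK 2.6.**

1. Since $\alpha_{n-1}=L(x_{n-1})-1/(x_{n-1}-x_n)$, the parameter can be eliminated:
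$$x_{n+1}=x_n-\Big[L(x_n)-\varphi\Big(L(x_{n-1})-\frac1{x_{n-1}-x_n}\Big)\Big]^{-1}.$$
Like the secant method, this formula uses one step of memory. Under the hypothesis of Theorem 2.1, it converges for every $x_0$ with $F(x_0)\ne0$ and almost every $x_1$.

2. Under the same hypothesis, for almost every $\alpha_0$ the method converges on an open set of starting points of full measure. This follows from Fubini's theorem, because capture is an open condition on $x_0$.

3. The second condition in (1.5) can be removed by scaling. Using $\beta\alpha_n$ in place of $\alpha_n$ in (1.3), with $\beta\ne0$, amounts to treating $F(x/\beta)$. The condition then reads $F''(r)+2\beta\bar\omega F'(r)\ne0$. So the convergence statement holds for every polynomial with at least four simple zeros and all but finitely many $\beta$. A single transcendental $\beta$ serves for all such polynomials with algebraic coefficients.

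4. The number four is dictated by the normality criterion in Case 2. We do not know whether the theorem holds for all nonconstant polynomials. The proof gives no bound on the number of steps taken before (2.4) begins.

The multi-step methods of [2] inherit the result when the parameter is updated after every substep.

**THEOREM 2.7.** *Let $F$ be a polynomial with at least four regular zeros, and let $s\in\{2,3\}$. Consider the $s$-step method whose substeps are (1.3), each followed by (1.4). For every starting point and almost every $\alpha_0$, it converges to a zero of $F$. The R-order is at least $2^s$ if that zero is simple.*

**Proof.** Its iterates are the terms $x_{sn}$ of the sequence in Theorem 2.1. □

## 3 Examples

In each example the hypothesis of Theorem 2.1 is verified exactly. A simple zero $r$ is regular unless

$$\frac{F''(r)}{2F'(r)}=\frac12+\frac{\sqrt3}2\,i. \tag{3.1}$$

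**EXAMPLE 3.1.** Let $F(x)=x^d-1$ with $d\ge4$. At every zero, the left side of (3.1) has modulus $(d-1)/2>1$, so all zeros are regular. The method converges for almost every $\alpha_0$ even from $x_0=0$, where Newton's method is undefined. Each of the $d$ zeros is reached from this one point for a set of parameters of positive measure.

**EXAMPLE 3.2.** Let $F$ have real coefficients. Every simple real zero is regular, and so is at least one member of each conjugate pair of simple zeros. Theorem 2.1 therefore applies to every real polynomial with at least four simple real zeros, and to every real polynomial with at least seven simple zeros. The iteration is run in complex arithmetic.

**EXAMPLE 3.3.** The polynomial $x^4-6x^2-11$ of the introduction has zeros given by $x^2=3\pm2\sqrt5$. The left side of (3.1) is real at the two real zeros and purely imaginary at the other two. So all four zeros are regular. With any constant parameter, method (1.3) fails on an open set of starting points. With the update (1.4), it converges from every starting point, including $\pm1$, for almost every $\alpha_0$.
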